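# Minimax Regret Against the Optimal Nonlinear Filter for Stable Linear Systems of Arbitrary Order with Gaussian Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online output prediction for an unknown stable Linear Time-Invariant (LTI) system whose i.i.d. process noise has an unknown distribution. The benchmark is the conditional mean of the output, which is in general nonlinear. We assume standard Gaussian sensor noise, exponential tails for the process noise and the input, and bounded input and output matrices. The state matrix has a given compact pole region as a spectral set, up to a constant; for example, it may be normal with eigenvalues in that region. The system order is unrestricted. We prove that the minimax expected average regret over $N$ steps is
$$
\frac1N\exp\left\{(\pi+o(1))\sqrt{\frac{p\log N}{3\log(1/\tau)}}\right\}.
$$
Here $p$ is the number of outputs, and $\tau$, assumed positive, is the best convergence factor of Orthogonal Basis Functions (OBFs) on the pole region. A single filter, which is not computationally efficient, attains this rate for every region, in expectation and almost surely. The lower bound already holds for known system matrices of order $O((\log N)^{6/5})$. For bounded process noise and no input, we also give a randomized polynomial-time filter with average regret $N^{-1}\exp\{O(\sqrt{\log N})\}$.

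## I. Introduction

Predicting the output of an unknown system from its own record is a basic step in data-driven control. For LTI systems, an online predictor is usually judged by its regret against the Kalman Filter (KF) of the true system. Cumulative regret polylogarithmic in the horizon $N$ is known under Gaussian noise [1]–[3]. Logarithmic regret has also been obtained against Luenberger predictors under nonstochastic disturbances [4].

A second line of work expands the predictor in OBFs [5], so that knowledge of the pole locations replaces knowledge of the order. Li, Lu and Mo [6] analyze the OBF-ARX filter under i.i.d. noise that need not be Gaussian. They bound its average regret against the KF by an almost sure term $O(N^{-0.5+\epsilon})$ plus a bias that is exponentially small in the number of bases. Li, Lu, Mo and Chen [7] identify the best worst-case convergence factor of OBFs on a pole region as its hyperbolic Chebyshev constant $\tau$.

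These benchmarks are all linear. When the noise is not Gaussian, the minimum Mean Square Error (MSE) is attained by the conditional mean, and the KF can lose a constant amount at every step. Much less is known about learning the conditional mean. Universal predictors for ergodic processes converge to it without a rate [8]. Greenshtein, Mansura and Ritov [9] improve the KF by an empirical Bayes correction, and compete with the best coordinatewise correction. Han, Jiang and Wu [10] find optimal prediction rates for hidden Markov models with finitely many states. For a high-order system such as a discretized diffusion, the unknown is a distribution on a space of very large dimension. This leads to the following question:

*How fast can the optimal predictor of a linear system be learned, when the noise distribution is unknown and the order is unbounded?*

We answer this question for Gaussian sensor noise, exponentially tailed process noise and inputs, and a fixed pole region with $\tau>0$ (Assumptions 1 and 2). The answer is governed by the OBF constant $\tau$, although the benchmark is nonlinear. Put
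$$
\chi=\pi\sqrt{\frac{p}{3\log(1/\tau)}}. \tag{1}
$$
Under these assumptions, the contributions are as follows.

- We construct one filter whose average regret is at most $N^{-1}e^{(\chi+o(1))\sqrt{\log N}}$, in expectation and almost surely. In particular, it is $O(N^{-1+\epsilon})$ with no bias. The filter works under nonlinear feedback and needs neither excitation nor knowledge of the pole region. It is not computationally efficient.
- We prove that no filter has a smaller constant than $\chi$ in the worst case, even if it knows the system matrices. The hard systems have order $O((\log N)^{6/5})$. Hence no cumulative regret bound polynomial in the order and in $\log N$ is possible.
- For bounded process noise and no input, we give a randomized polynomial-time filter with average regret $N^{-1}e^{O(\sqrt{\log N})}$. It uses known bounds on the gains, the noise and the spectral radius.

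To our knowledge, the minimax rate of this problem was not previously known. Several tools are borrowed. The upper bound uses Bayesian mixtures [11] and moment matching for Gaussian mixtures [12], [13]. The lower bound uses Hermite perturbations, as Kim [14] does for independent scalar data. We also use the coupling of [15] and the likelihood argument of [16]. Weighted counts of monomials are familiar in the approximation of analytic functions of many variables [17], and partition numbers appear, for a different reason, in the redundancy of renewal processes [18].

*Paper Structure.* Section II collects facts on OBFs, partitions and Hermite expansions. Section III states the problem, the filters and the theorems. Section IV evaluates the rate for diffusion processes, and Section V concludes. The proofs of the theorems are in the appendices.

*Notations.* $\|\cdot\|$ denotes a Hilbert space norm or the induced operator norm. We write $f\cdot g=\sum_i f_ig_i$, without conjugation. The standard Gaussian measure is $\gamma$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Throughout, $L=\log N$. The constant $c$ may change between occurrences, and never depends on $N$, the system order or the noise law. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

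## II. Preliminary

Let $\mathcal D$ be a compact subset of the open unit disc, symmetric about the real axis, and let $\rho=\max_{\lambda\in\mathcal D}|\lambda|$. Its hyperbolic Chebyshev constant [7] is
$$
\tau=\lim_{q\to\infty}\ \min_{\mu_1,\dots,\mu_q\in\mathcal D}\ \max_{\lambda\in\mathcal D}\ \prod_{k=1}^q\left|\frac{\lambda-\mu_k}{1-\bar\mu_k\lambda}\right|^{1/q}. \tag{2}
$$
By submultiplicativity, the limit equals the infimum over $q$, and $\tau<1$. We assume throughout that $\tau>0$, which holds for nondegenerate intervals and discs.

For a sequence $V\in\ell^2$, write $\hat V(\lambda)=\sum_{k\ge0}V(k)\lambda^k$. We use the following standard property of generalized OBFs [5].

**Lemma 1.** *For every $\tau_1\in(\tau,1)$, there is a real orthonormal basis $V_1,V_2,\dots$ of $\ell^2$ such that $|\hat V_j|\le c$ on the closed unit disc and $|\hat V_j|\le c\tau_1^j$ on $\mathcal D$.*

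*Proof.* Choose $q$ points for which the maximum in (2) is at most $\tau_1$, and adjoin their conjugates. The Blaschke product $G_b$ with these $n_b=2q$ zeros has real coefficients, and $|G_b|\le\tau_1^{n_b}$ on $\mathcal D$. Take a real orthonormal basis $\hat V_1,\dots,\hat V_{n_b}$ of $H^2\ominus G_bH^2$. It consists of bounded rational functions. Set $\hat V_{i+kn_b}=\hat V_iG_b^k$. ∎

For a multi-index $\alpha=(\alpha_{j,i})$ with $j\ge1$ and $1\le i\le p$, define its weight by $\mathrm{wt}(\alpha)=\sum_{j,i}j\alpha_{j,i}$. For $x>0$,
$$
\sum_\alpha e^{-x\,\mathrm{wt}(\alpha)}=\prod_{j\ge1}(1-e^{-xj})^{-p}\le e^{p\pi^2/(6x)}.
$$
Multiplying by $e^{x\ell}$ and optimizing over $x$ gives
$$
\#\{\alpha:\mathrm{wt}(\alpha)\le\ell\}\le e^{\pi\sqrt{2p\ell/3}}. \tag{3}
$$
We also use the Hardy–Ramanujan formula [19] for the number of partitions of an integer $\ell$:
$$
\mathrm{part}(\ell)\sim\frac{e^{\pi\sqrt{2\ell/3}}}{4\sqrt3\,\ell}. \tag{4}
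$$

Finally, let $\mathrm{He}_\alpha$ be the monic Hermite polynomials on $\mathbb R^d$. They are orthogonal in $L^2(\gamma)$, with squared norms $\alpha!$. For a power series $F(f)=\sum_\alpha F_\alpha f^\alpha$, put $\mathcal HF=\sum_\alpha F_\alpha\mathrm{He}_\alpha$. Then
$$
\|\mathcal HF\|_{L^2(\gamma)}^2=\sum_\alpha\alpha!\,|F_\alpha|^2=\pi^{-d}\int_{\mathbb C^d}|F(f)|^2e^{-\|f\|^2}df, \tag{5}
$$
which is the Bargmann isometry. If $S$ is a bounded random vector and $v\sim\gamma$ is independent of it, then $S+v$ has $\gamma$-density
$$
h(y)=\mathbb E\,e^{S\cdot y-\|S\|^2/2}=(\mathcal HM)(y),\qquad M(f)=\mathbb E\,e^{f\cdot S}. \tag{6}
$$

## III. Main Results

### A. Problem Formulation

Consider the system
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad t\ge1, \tag{7}
$$
with $m$ inputs and $p$ outputs. The state space is a real separable Hilbert space of finite or infinite dimension. Fix $\kappa\ge1$ and $b>0$.

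**Assumption 1 (System and noise).** We have $\|B\|,\|C\|\le\kappa$, and
$$
\|f(A)\|\le\kappa\max_{\mathcal D}|f|\quad\text{for every real polynomial } f. \tag{8}
$$
The vectors $w(t)$, $t\in\mathbb Z$, are i.i.d. with $\mathbb E e^{\|w(t)\|/b}\le e$. The vectors $v(t)$ are i.i.d. $\mathcal N(0,I_p)$ and independent of $w$. The initial state is $x(1)=\sum_{k\ge0}A^kw(-k)$.

**Assumption 2 (Input).** The input $u(t)$ is a measurable function of $y(1{:}t)$ and of a random seed independent of $(w,v)$. Moreover, $\mathbb E e^{\|u(t)\|/b}\le e$ for all $t$.

*Remark 1.* Condition (8) holds for normal matrices with eigenvalues in $\mathcal D$. It also holds for diagonalizable ones whose eigenvector matrix has condition number at most $\kappa$. The process noise may be discrete, and its coordinates may be dependent. The controller may be nonlinear and unknown.

A *filter* computes $\check y(t)$ from $u(1{:}t-1)$, $y(1{:}t-1)$ and independent randomness. Among all filters, the MSE is minimized by
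$$
y^*(t)=\mathbb E[\,y(t)\mid u(1{:}t-1),\,y(1{:}t-1)\,].
$$

**Definition 1 (Average regret).**
$$
\mathcal R_N=\frac1N\sum_{t=1}^N\|\check y(t)-y^*(t)\|^2 .
$$
By orthogonality, $\mathbb E\mathcal R_N$ is the average excess MSE of the filter.

Define the i.i.d. *response curves* $\xi_t(k)=CA^kw(t-1)$ for $k\ge0$, and let $G(k)=CA^{k-1}B$. Then
$$
y(t)=s(t)+(Gu)(t)+v(t), \tag{9}
$$
where
$$
s(t)=\sum_{k\ge0}\xi_{t-k}(k),\qquad (Gu)(t)=\sum_{k=1}^{t-1}G(k)u(t-k).
$$
By (8), $\|\xi_t(k)\|\le\kappa^2\rho^k\|w(t-1)\|$.

### B. Two Online Filters

Both filters run in epochs $N/2<t\le N$, with $N=4,8,16,\dots$, and predict zero for $t\le2$.

**The mixture filter.** Let $H=\lceil L^2\rceil$ and $\mathcal G=N^{-1}\mathbb Z\cap[-L^3,L^3]$. A *model* consists of:

1. an integer $K\in\{1,\dots,N\}$;
2. $K$ curves of length $H$ with values in $\mathcal G^p$;
3. $K$ weights in $\{1,\dots,N^2\}$;
4. matrices $G'(1),\dots,G'(H)\in\mathcal G^{p\times m}$.

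The curves and $G'$ are extended by zero. The model generates outputs by (9), with $G'$ in place of $G$. It sets $\xi_t=0$ for $t\le0$. For $t\ge1$, it draws $\xi_t$ independently from its $K$ curves, with probabilities proportional to the weights.

The prior chooses $K$ uniformly, and then all other entries uniformly. The filter outputs the posterior predictive mean of $y(t)$ given all past data.

**The cumulant filter.** This filter is for the case $B=0$ and $\|w(t)\|\le b$. Then $\|s(t)\|\le\bar a:=\kappa^2b/(1-\rho)$. Its parameters are an integer $J$ and
$$
W=\lceil c_0L\rceil,\quad d=p(W+1),\quad \mathcal I=\{\alpha\in\mathbb N^d:\alpha!\le N^{c_1}\},\quad \ell=\lceil c_2L\rceil,\quad R=N^{c_3}.
$$
The constants $J,c_0,\dots,c_3$ depend only on $p,\rho,\kappa,b$, and are chosen in Appendix IV. The filter predicts zero while $N$ is below a constant.

Write $f\in\mathbb C^d$ as $(f(0),\dots,f(W))$ with $f(t)\in\mathbb C^p$, and put $f(t)=0$ for other $t$. Let $\mathcal H_{\mathcal I}F=\sum_{\alpha\in\mathcal I}F_\alpha\mathrm{He}_\alpha$. From $y(1{:}N/4)$, cut $2N_1$ windows $Y_i\in\mathbb R^d$ separated by gaps of $W$ samples, where $N_1=\lfloor N/(16W+8)\rfloor$.

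1. *Pilot estimate.* Form the power series
$$
\hat M(f)=\frac1{N_1}\sum_{i=1}^{N_1}e^{f\cdot Y_i-f\cdot f/2},\qquad \hat\Lambda=\log\hat M .
$$

2. *Bases.* Let $\mathcal E$ be the real span of $\hat\Lambda$ and the polynomials
$$
\Psi_\alpha(f)=\sum_{t\in\mathbb Z}\prod_{j,i}f_i(t+j-1)^{\alpha_{j,i}},\qquad1\le\mathrm{wt}(\alpha)\le\ell .
$$
Let $\mathcal V\subset L^2(\gamma)$ be spanned by $1$ and all $\mathcal H_{\mathcal I}(\hat ME_1\cdots E_j)$ with $0\le j\le J$ and $E_1,\dots,E_j\in\mathcal E$.

3. *Coefficients.* Draw $N_2=\lceil R^2N^9\rceil$ independent points $Z_j\sim\gamma$. Find $\hat h$ maximizing $\sum_{i>N_1}\log g(Y_i)$, to additive accuracy $1$, over the convex set
$$
\mathcal C=\Big\{g\in\mathcal V:\ \int g\,d\gamma=1,\ \ \|g\|\le R,\ \ \frac1{N_2}\sum_j|g(Z_j)|\le1+N^{-2}\Big\}.
$$
The logarithm of a nonpositive number is taken to be $-\infty$.

4. *Prediction.* With $X=y(t-W{:}t-1)$, compute
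$$
\frac{\int y\,\hat h(X,y)\,\gamma(dy)}{\int\hat h(X,y)\,\gamma(dy)}
$$
and project it onto the ball of radius $\bar a$. Predict zero if the denominator is not positive.

### C. Average Regret Analysis

Recall $\chi$ from (1). The first theorem is proved in Appendix I.

**Theorem 2 (Upper bound).** *Uniformly over all systems and inputs satisfying Assumptions 1 and 2, the mixture filter has*
$$
\mathbb E\mathcal R_N\le N^{-1}e^{(\chi+o(1))\sqrt{\log N}}.
$$
*For each such system and input,*
$$
\limsup_{N\to\infty}\frac{\log(N\mathcal R_N)}{\sqrt{\log N}}\le\chi\quad a.s.
$$

*Remark 2.* Theorem 2 remains true if the sensor noise also contains an independent i.i.d. component with exponential tails. This includes $\mathcal N(0,\Sigma)$ noise with unknown $\Sigma\succeq I_p$. Indeed, the extra component can be carried by $p$ additional states with pole $0$, and adjoining $0$ to $\mathcal D$ does not increase $\tau$.

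The next theorem shows that the constant $\chi$ cannot be lowered. It is proved in Appendix III.

**Theorem 3 (Lower bound).** *For every large $N$, there exist*

- *a normal matrix $A$ of order $O((\log N)^{6/5})$ with eigenvalues in $\mathcal D$,*
- *a matrix $C$ with $\|C\|=1$, and*
- *a finite family of zero-mean noise laws supported in $\{\|w\|\le b\}$,*

*with the following property. Take $B=0$, $u=0$, and $v$, $x(1)$ as in Assumption 1. For every filter, even one that knows $N$, $A$, $C$ and the family, some law in the family gives*
$$
\mathbb E\mathcal R_N\ge N^{-1}e^{(\chi-o(1))\sqrt{\log N}}.
$$

Together, the two theorems give the main result.

**Theorem 4 (Minimax regret).** *Let $\mathcal R_N^*$ be the infimum over filters of the supremum of $\mathbb E\mathcal R_N$ over all systems and inputs satisfying Assumptions 1 and 2. Then*
$$
\lim_{N\to\infty}\frac{\log(N\mathcal R_N^*)}{\sqrt{\log N}}=\pi\sqrt{\frac{p}{3\log(1/\tau)}} .
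$$

*Remark 3.* The formula can be read as a parameter count. The $j$-th OBF coefficient of a response curve has size about $\tau^j$. A mixed moment of these coefficients with exponents $\alpha$ therefore has size about $\tau^{\mathrm{wt}(\alpha)}$. It is visible in $N$ samples when $\mathrm{wt}(\alpha)\le L/(2\log(1/\tau))$, and (3) counts these moments. Theorem 3 shows that, on this exponential scale, all of them must be learned, although successive responses overlap and only the conditional mean is scored. The hard systems depend on $N$, so Theorem 3 makes no claim about one fixed system.

Finally, the exponent $\sqrt{\log N}$ can be reached in polynomial time. The proof is in Appendix IV.

**Theorem 5 (Polynomial time).** *Suppose that Assumption 1 holds, $B=0$, $u=0$ and $\|w(t)\|\le b$. There is a constant $c=c(p,\rho,\kappa,b)$ such that the cumulant filter satisfies*
$$
\mathbb E\mathcal R_N\le N^{-1}e^{c\sqrt{\log N}},\qquad N\ge2.
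$$
*Almost surely, $\mathcal R_N$ obeys the same bound for all large $N$. The first $N$ predictions use $O(N^c)$ real-number operations and Gaussian draws.*

## IV. Example: Diffusion Processes

Consider heat diffusion on a network with $p$ sensors. Suppose that $A$ is symmetric with eigenvalues in $[0,\rho]$, and that the gains, noises and inputs satisfy Assumptions 1 and 2. The network may have any size, and the disturbances may be, for instance, bounded bursts at random nodes.

Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. By [7, Lemma 4], the interval $[0,\rho]$ has $\log(1/\tau)=\frac\pi2\mathsf K(\sqrt{1-\rho^2})/\mathsf K(\rho)$. Hence
$$
\chi=\sqrt{\frac{2\pi p\,\mathsf K(\rho)}{3\,\mathsf K(\sqrt{1-\rho^2})}}\sim\sqrt{\frac{2p}{3}\log\frac1{1-\rho}}\qquad(\rho\to1).
$$
By Theorem 3, this constant is optimal over all symmetric systems with eigenvalues in $[0,\rho]$. If the poles may instead fill the disc of radius $\rho$, then $\tau=\rho$ and $\chi\sim\pi\sqrt{p/(3(1-\rho))}$. For one sensor, the formulas give:

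| $\rho$ | $\chi$ for $[0,\rho]$ | $\chi$ for the disc |
|---|---|---|
| 0.9 | 1.70 | 5.59 |
| 0.99 | 2.11 | 18.1 |

These are asymptotic constants and not simulation results.

## V. Conclusion

For stable linear systems of unrestricted order with Gaussian sensor noise and exponential tails, we determined the leading term of the logarithm of the minimax cumulative regret against the conditional mean. It depends only on the number of outputs and the OBF constant of the pole region. For bounded process noise and no input, a polynomial-time filter matches it up to a constant factor. Attaining the constant $\chi$ in polynomial time, and handling feedback efficiently, remain open.

## Appendix I. Proof of Theorem 2

In all appendices, $N$ is sufficiently large. Fix $\tau<\tau_1<\tau_2<\tau_3<1$, take the basis of Lemma 1, and let $q=\lceil L^{3/2}\rceil$. For a state vector $w$, put $\bar w=w\,\mathbf 1\{\|w\|\le bL^2\}$ and
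$$
\beta_j(w)=\sum_{k\ge0}V_j(k)CA^k\bar w,\qquad\beta(w)=(\beta_1(w),\dots,\beta_q(w))\in\mathbb R^{pq}.
$$
Applying (8) to the Taylor polynomials of $\hat V_j$ gives
$$
\Big\|\sum_kV_j(k)CA^k\Big\|\le c\tau_1^j,\qquad\|\beta_j(w)\|\le cL^2\tau_1^j. \tag{10}
$$

We first replace the noise law by one with few atoms.

**Lemma 6.** *There are points $w^1,\dots,w^K$ of norm at most $bL^2$, and probabilities $\pi_1,\dots,\pi_K>0$, such that*
$$
\log K\le\pi\sqrt{\frac{pL}{3\log(1/\tau_3)}}+c(\log L)^2 \tag{11}
$$
*and, for $g\sim\gamma$ independent of $w=w(0)$,*
$$
\mathrm{KL}\Big(\mathrm{law}(L\beta(w)+g)\ \Big\|\ \sum_i\pi_i\,\mathcal N(L\beta(w^i),I)\Big)\le c/N .
$$

*Proof.* Partition the range of $Z=L\beta(w)$ into boxes whose sides in block $j$ have length at most $\tau_2^j$. By (10), each coordinate of block $j$ needs at most $\lceil cL^3(\tau_1/\tau_2)^j\rceil$ intervals. This number equals $1$ for $j>c\log L$, so there are at most $e^{c(\log L)^2}$ boxes. By joint convexity of KL, it suffices to treat the law conditioned on one box.

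Let $\ell=L/(2\log(1/\tau_3))$. Richter's theorem [20] states that the integrals of $k$ integrable functions can be reproduced by a positive measure with at most $k$ atoms. Apply it to the monomials $Z^\alpha$ with $\mathrm{wt}(\alpha)\le\ell$, including the constant, viewed as functions of $w$. We obtain a discrete vector $Z'$ in the same box with the same moments of weight at most $\ell$. Replacing each atom $w^i$ by $\bar w^i$ does not change $Z'$. Summing the count (3) over the boxes gives (11).

Translate both vectors by $-\mathbb EZ'$. The moments of weight at most $\ell$ still agree, and all coordinates in block $j$ are now bounded by $\tau_2^j$. By (6) and Jensen's inequality, the $\gamma$-density of $Z'+g$ is at least $e^{-\mathbb E\|Z'\|^2/2}\ge1/c$. Bounding KL by the chi-square divergence and using (5), we obtain
$$
\mathrm{KL}\le c\sum_{\mathrm{wt}(\alpha)>\ell}\frac{\tau_2^{2\mathrm{wt}(\alpha)}}{\alpha!}\le c\,\tau_3^{2\ell}\exp\Big(p\sum_{j\ge1}(\tau_2/\tau_3)^{2j}\Big)\le\frac cN. \qquad∎
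$$

Let $P$ be the true law of the input seed and $y(1{:}N)$. Each model, run with the same controller, defines a corresponding law $P'$.

**Lemma 7.** *Some model, with $K$ as in (11), satisfies $\mathrm{KL}(P\|P')\le c$.*

*Proof.* Truncate the curves $(CA^kw^i)_k$ and the sequence $G$ to length $H$, and round their entries to $\mathcal G$. Use the weights $\lceil N^2\pi_i\rceil$. Since $K\le N$, the resulting probabilities are at least $\pi_i/(1+1/N)$. Hence the KL bound of Lemma 6 holds for them too.

We next move part of the sensor noise onto the OBF coefficients. For $z=(z_{l,j})$ with $z_{l,j}\in\mathbb R^p$, define
$$
(\Phi z)(t)=\sum_{l=1}^t\sum_{j=1}^qV_j(t-l)z_{l,j},\qquad1\le t\le N .
$$
Lemma 1 gives $\|\Phi\|^2\le cq\le L^2/2$. We may therefore write $v=L^{-1}\Phi g+v'+v''$, with independent vectors
$$
g\sim\gamma,\qquad v'\sim\mathcal N(0,\tfrac12I-L^{-2}\Phi\Phi^\top),\qquad v''\sim\mathcal N(0,\tfrac12I).
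$$
In the true system, set $z_l=L\beta(w(l-1))+g_l$. In the model, set $z_l=L\beta(w^{i_l})+g_l$, where $i_l$ labels the curve drawn at time $l$. The two output equations become
$$
y=L^{-1}\Phi z+v'+r+Gu+v'',\qquad y=L^{-1}\Phi z+v'+r'+G'u+v''.
$$
Here $r$ is a function of the sequence $w$, and $r'$ is a function of the labels.

The curves $\xi_l$ with $l\le0$ contribute at most $c\rho^t$ to the root mean square of $r(t)$. For $l\ge1$, the difference between $\xi_l$ and $\sum_{j\le q}\beta_j(w(l-1))V_j$ has $\ell^2$ norm at most
$$
c\|w(l-1)\|\big(\tau_1^q+\mathbf 1\{\|w(l-1)\|>bL^2\}\big),
$$
which has negligible second moment. Thus $\sum_t\mathbb E\|r(t)\|^2\le c$. Rounding and truncation give $\|r'(t)\|\le cH/N$ for all labels, and $\mathbb E_P\|((G-G')u)(t)\|^2\le cH^2/N^2$.

Now enlarge both probability spaces. In the true system, draw labels from the model's conditional law given $z$. In the model, draw the sequence $w$ from its true conditional law given $z$. Call $(z,w,\text{labels},v',\text{seed})$ the hidden vector. Its conditional law given $z$ is the same in both spaces. The divergence between its two laws is therefore that of $z$, which is at most $N\cdot c/N$.

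Given the hidden vector and the past outputs, $y(t)$ is Gaussian with covariance $I/2$ in both spaces. The chain rule and data processing give
$$
\mathrm{KL}(P\|P')\le c+\sum_{t=1}^N\mathbb E_P\big\|r(t)-r'(t)+((G-G')u)(t)\big\|^2\le c. \qquad∎
$$

*Proof of Theorem 2.* Let $Q$ be the prior mixture of the laws $P'$. The model of Lemma 7 has prior mass at least $e^{-cKL^3}$. Hence
$$
\sum_{t=1}^N\mathbb E\,\mathrm{KL}(P_t\|Q_t)=\mathrm{KL}(P\|Q)\le cKL^3,
$$
where $P_t$ and $Q_t$ are the conditional laws of $y(t)$ given the seed and the past outputs. In the true system and in every model, the output minus the input response is independent of the seed. So $P_t$ and $Q_t$ depend only on the observed inputs and outputs, and their means in this epoch are $y^*(t)$ and $\check y(t)$.

Suppose that $\max_{l<t}\|u(l)\|\le bL^2$. Then $Q_t$ is a mixture of laws $\mathcal N(a,I)$ with $\|a\|\le cL^7$, and so is sub-Gaussian with variance proxy $cL^{14}$. The Donsker–Varadhan inequality gives
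$$
\|\check y(t)-y^*(t)\|^2\le cL^{14}\,\mathrm{KL}(P_t\|Q_t).
$$
The complementary event has negligible probability, and both predictions have fourth moments polynomial in $N$. Its contribution is negligible by Cauchy–Schwarz.

The expected cumulative regret of the epoch is therefore at most $cKL^{17}$. Summing over epochs, using (11), and letting $\tau_3\downarrow\tau$ proves the first claim. By Markov's inequality, the regret of the epoch $N=2^k$ exceeds $k^2$ times this bound with probability at most $k^{-2}$. The Borel–Cantelli lemma proves the second claim. ∎

## Appendix II. Forgetting of the Optimal Filter

The remaining proofs use the following lemma. Its coupling is the one used in [15] for chains with complete connections.

**Lemma 8.** *Let $y=s+v$ as in (9), with $\|\xi_t(k)\|\le a\rho^k$. There are $c$ and $\vartheta\in(\rho,1)$, depending only on $a$ and $\rho$, with the following property. For $t>W$, compare the conditional laws of $y(t)$ given $y(1{:}t-1)$ and given $y(t-W{:}t-1)$. For all values of the observations:*

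1. *their means differ by at most $c\vartheta^W$;*
2. *their log-densities at $y$ differ by at most $c\vartheta^We^{c\|y\|}$.*

*Proof.* Let $\omega=(\xi_l)_{l<t-W}$. Let $Q_\omega$ be the conditional law of $(\xi_{t-W},\dots,\xi_t)$ given $\omega$ and $y(t-W{:}t-1)$. Conditioning also on older outputs does not change $Q_\omega$. Both conditional laws of $s(t)$ are thus mixtures, over $\omega$, of its law under $Q_\omega$. With respect to the prior, $Q_\omega$ has density proportional to
$$
\exp\sum_{i=t-W}^{t-1}\big(y(i)\cdot s(i)-\tfrac12\|s(i)\|^2\big).
$$

Fix $l\in[t-W,t]$. Write $s=s^-+s^+$, where $s^-$ comes from the curves before time $l$. The conditional law of $(\xi_l,\dots,\xi_t)$ depends on those earlier curves only through the factor $\exp\big(-\sum_{i=l}^{t-1}s^-(i)\cdot s^+(i)\big)$.

If two histories agree in their last $j$ curves, this exponent differs by at most $a_1\rho^j$, where $a_1=2a^2/(1-\rho)^3$. The ratio of the two normalized densities is then at least $e^{-2a_1\rho^j}$. So the two conditional laws of $\xi_l$ can be coupled to disagree with probability at most $\epsilon_j=1-e^{-2a_1\rho^j}$.

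Couple $Q_\omega$ and $Q_{\omega'}$ in this way, one curve at a time. Consider the Markov chain that starts at $0$, and moves from $j$ to $0$ with probability $\epsilon_j$ and to $j+1$ otherwise. Since $\epsilon_j$ decreases in $j$, the length of the current run of agreements dominates this chain. Its first-return probabilities $f_k$ satisfy
$$
f_k\le2a_1\rho^{k-1},\qquad\sum_kf_k=1-e^{-2a_1/(1-\rho)}<1 .
$$
Hence $F(z)=\sum_kf_kz^k<1$ for some $z>1$. The probabilities that the chain is at $0$ have generating function $1/(1-F)$. So the $k$-th coupled pair disagrees with probability at most $cz^{-k}$, and
$$
\mathbb E\|s(t)-s'(t)\|\le c\sum_{k=0}^W\rho^kz^{-(W+1-k)}+c\rho^W\le c\vartheta^W .
$$
The same bound holds for mixtures over $\omega$ and $\omega'$, which proves the first claim. On the bounded range of $s(t)$, the function $s\mapsto e^{s\cdot y-\|s\|^2/2}$ has Lipschitz constant at most $ce^{c\|y\|}$ and is at least $e^{-c\|y\|}/c$. This proves the second claim. ∎

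## Appendix III. Proof of Theorem 3

Fix $\eta\in(0,1)$, and let $q=\lceil L^{3/5}\rceil$ and $\varepsilon=e^{-L^{2/3}}$.

### A. Realizable orthonormal curves

An *exponential sum* is a real sequence $e(k)=\sum_\lambda a_\lambda\lambda^k$ with finitely many nodes $\lambda\in\mathcal D$ and $a_{\bar\lambda}=\bar a_\lambda$. Its *cost* is $\sum_\lambda|a_\lambda|$.

**Lemma 9.** *There are an integer $T=O(L^{2/3})$, exponential sums $e_0,\dots,e_q$ of norm at most $1$, and real sequences $\tilde e_0,\dots,\tilde e_q$, such that:*

1. *$\|e_j-\tilde e_j\|\le\varepsilon$ for all $j$;*
2. *$\tilde e_1,\dots,\tilde e_q$ are orthonormal and supported in $[0,T-1]$, and $\tilde e_0$ is the unit impulse at $T$;*
3. *the cost of $e_j$ is at most $2j\tau^{-j}$ for $j\ge1$, and that of $e_0$ is at most $e^{cL^{2/3}}$;*
4. *$O(L^{6/5})$ nodes are used in total.*

*Proof.* Let $\lambda_1,\dots,\lambda_j\in\mathcal D$ be Tsuji points [7]. That is, they maximize the product of the pairwise distances $|\lambda-\mu|/|1-\bar\mu\lambda|$. They are distinct, since $\tau>0$ makes $\mathcal D$ infinite. Let $E_j$ be the complex span of the sequences $(\lambda_i^k)_k$.

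Let $B_i$ be the Blaschke product with zeros $\lambda_l$, $l\ne i$. By extremality and (2),
$$
|B_i(\lambda_i)|=\max_{\mathcal D}|B_i|\ge\tau^{j-1}.
$$
Pair $e(k)=\sum_la_l\lambda_l^k$ with the Taylor coefficients of $B_i$, which have unit norm. This gives $|a_iB_i(\lambda_i)|\le\|e\|$, and therefore
$$
\sum_i|a_i|\le j\tau^{-j}\|e\|,\qquad e\in E_j. \tag{12}
$$

Inductively choose a unit vector in $E_j$ orthogonal to $e_1,\dots,e_{j-1}$. Its real or imaginary part has norm at least $1/\sqrt2$. Normalize that part to obtain $e_j$. These sequences are orthonormal, and (12) bounds their cost.

Since $|e_j(k)|\le2q\tau^{-q}\rho^k$, some $T=O(L^{2/3})$ makes all their tails on $k\ge T$ have norm at most $\varepsilon^2$. The truncated sequences have Gram matrix $I+O(q\varepsilon^4)$. Multiplying them by its inverse square root gives $\tilde e_1,\dots,\tilde e_q$.

It remains to approximate the impulse at $T$. Let $B_*$ be the Blaschke product with all $j$ zeros. By duality, the distance from the impulse to $E_j$ is the largest modulus of the $T$-th Taylor coefficient of $B_*F$, over $\|F\|_{H^2}\le1$. Cauchy's formula on the circle of radius $1/2$ bounds this by
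$$
2^T\Big(\frac{1+2\rho}{2+\rho}\Big)^j.
$$
This is at most $\varepsilon$ for some $j=O(L^{2/3})$. Let $e_0$ be the real part of the projection of the impulse onto that $E_j$. Its cost is bounded by (12). The number of nodes is at most $q(q+1)+O(L^{2/3})$. ∎

### B. The family of noise laws

Let $\ell$ be the largest odd integer not exceeding $(1-\eta)L/(2p\log(1/\tau))$. Let $\mathcal A$ consist of the multi-indices $(\alpha_{j,i})_{j\le q,\,i\le p}$ such that, for every $i$,
$$
\sum_jj\alpha_{j,i}=\ell,\qquad\sum_j\alpha_{j,i}\le q .
$$
For each $i$, this describes a partition of $\ell$ with at most $q$ parts, each at most $q$. At most $\ell\cdot\mathrm{part}(\ell-q)$ partitions have a part larger than $q$. By conjugation, the same bound holds for those with more than $q$ parts. By (4), both numbers are $o(\mathrm{part}(\ell))$. Thus
$$
\log|\mathcal A|=(\chi\sqrt{1-\eta}+o(1))\sqrt L . \tag{13}
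$$

Set $\sigma_0=e^{-L^{3/4}}$, $\sigma_j=L^{-10}\tau^j$ and $\delta=1/(L\sqrt N)$. Write $\sigma^\alpha=\prod_{j,i}\sigma_j^{\alpha_{j,i}}$. For $\theta\in\{-\delta,\delta\}^{\mathcal A}$, let $\zeta=(\zeta_0,\zeta')\in\mathbb R^{1+pq}$ have density
$$
1+F_\theta(\zeta),\qquad F_\theta(\zeta)=\frac{\zeta_0}{\sigma_0}\sum_{\alpha\in\mathcal A}\theta_\alpha\frac{\mathrm{He}_\alpha(\zeta')}{\sigma^\alpha\sqrt{\alpha!}},
$$
with respect to $\gamma$ conditioned on the cube $[-L,L]^{1+pq}$.

We check that this is a probability density. We have $\sigma^\alpha\ge L^{-10pq}N^{-(1-\eta)/2}$. The inequality $|\mathrm{He}_k(x)|\le(|x|+\sqrt k)^k$ gives $|\mathrm{He}_\alpha|\le(2L)^{pq}$ on the cube. So $|F_\theta|\le N^{-\eta/2+o(1)}$ there. Also, $F_\theta$ integrates to zero because it is odd in $\zeta_0$. Since $\ell$ is odd, each $\alpha$ has an odd entry, and parity also gives $\mathbb E\zeta=0$.

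Let the response curve in output channel $i$ be
$$
\mathbf 1\{i=1\}\,\sigma_0\zeta_0e_0+\sum_{j=1}^q\sigma_j\zeta'_{j,i}e_j .
$$
Its cost is at most $cq^2L^{-9}$. To realize it, let $n$ be the number of nodes. For each channel, use the real $n$-dimensional space of vectors $(x_\lambda)$ with $x_{\bar\lambda}=\bar x_\lambda$. Let $A$ multiply $x_\lambda$ by $\lambda$, let $Cx=n^{-1/2}\sum_\lambda x_\lambda$, and let $w$ be $\sqrt n$ times the coefficient vector of the curve. Then $A$ is normal, $\|C\|=1$, $\mathbb Ew=0$, and
$$
\|w\|\le b,\qquad\|\xi_t(k)\|\le\rho^k,\qquad\|s(t)\|\le L^{-7}. \tag{14}
$$

### C. The law of a window

Choose $W=\lceil cL\rceil$ so that $c\vartheta^W\le N^{-5}$ in Lemma 8 with $a=1$. Let $h_\theta$ be the $\gamma$-density of a stationary window $(y(0),\dots,y(W))$, which has dimension $d=p(W+1)$. By (6) and (14),
$$
\tfrac12\le h_\theta(y)\le2\ \text{ for }\|y\|\le L,\qquad|\log h_\theta(y)|\le1+\|y\|\ \text{ for all }y. \tag{15}
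$$
The same bounds hold for the density of a shorter window, and for its conditional density given earlier outputs.

Let $\bar y_\theta$ be the conditional mean of $y_1(W)$ given $y(0{:}W-1)$. Let $\|\cdot\|_*$ be the $L^2(\gamma)$ norm restricted to the ball of radius $L$ in $\mathbb R^{pW}$.

**Lemma 10.** *For all $\theta,\theta'$,*
$$
\|h_\theta-h_{\theta'}\|\le c\sqrt L\,\|\theta-\theta'\|,\qquad\|\bar y_\theta-\bar y_{\theta'}\|_*\ge\tfrac13\|\theta-\theta'\| .
$$

*Proof.* Put $\Delta=\theta-\theta'$. We may assume that $\|\Delta\|\ge2\delta$. For $z=(z_0,z')$, define
$$
P_\theta(z)=z_0\sum_{\alpha\in\mathcal A}\theta_\alpha\frac{(z')^\alpha}{\sqrt{\alpha!}} .
$$
Write $\sigma z$ for the vector with entries $\sigma_0z_0$ and $\sigma_jz'_{j,i}$. For complex $z$ with entries bounded by $L$, the identity $\int\mathrm{He}_k(x)e^{ax}d\gamma=a^ke^{a^2/2}$ gives
$$
\mathbb E_\theta\,e^{\zeta\cdot\sigma z}=e^{\sigma z\cdot\sigma z/2}\big(1+P_\theta(z)\big)+\text{negligible}. \tag{16}
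$$
The error comes from conditioning on the cube. It is negligible by Hölder's inequality, because $\|1+F_\theta\|_{L^2(\gamma)}\le2$, $\|e^{\zeta\cdot\sigma z}\|_{L^4(\gamma)}\le2$, and the complement of the cube has negligible measure.

For $f=(f(0),\dots,f(W))\in\mathbb C^d$, extended by zero, define $z^t$ by
$$
z_0^t=\sum_ke_0(k)f_1(t+k),\qquad z^t_{j,i}=\sum_ke_j(k)f_i(t+k).
$$
These entries are bounded by $\|f\|$. By independence of the curves, the function $M$ in (6) is
$$
M_\theta(f)=\prod_{t\le W}\mathbb E_\theta\,e^{\zeta\cdot\sigma z^t}.
$$

Suppose that $\|f\|\le L$. By (14), the product of the factors with $t<-L^2$ differs negligibly from $1$. For the other $O(L^2)$ factors, use (16) and
$$
|P_\theta(z^t)|\le\delta|\mathcal A|L^{pq+1}=N^{-1/2+o(1)}.
$$
Expanding the product gives
$$
M_\theta-M_{\theta'}=e^{Q}\sum_{-L^2\le t\le W}P_\Delta(z^t)+O(N^{-1+o(1)}),
$$
where $Q=\frac12\sum_t\sigma z^t\cdot\sigma z^t$, with the same range of $t$, satisfies $|Q|\le L^{-15}$.

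Let $U(f)$ be the sum above with every $e_j$ replaced by $\tilde e_j$. This replacement changes the sum by at most $\delta\varepsilon\,e^{O(q\log L)}$, which is $o(\delta L^{-14})$. Hence
$$
|M_\theta-M_{\theta'}-U|\le L^{-14}(|U|+\delta),\qquad\|f\|\le L . \tag{17}
$$
For $\|f\|>L$, we have $|M_\theta|\le e^{\|f\|}$ and $|U|\le\|f\|^{pq+1}$. Since $d=O(L)$, this region contributes a negligible amount to the integral in (5).

Because $\tilde e_0$ is the impulse at $T$,
$$
U(f)=\sum_{k=0}^Wf_1(k)\,U_k(f),
$$
where $U_k$ depends only on $f(k-T),\dots,f(k-1)$. For $k\ge T$, the linear forms defining $U_k$ are orthonormal, so (5) gives $\|\mathcal HU_k\|=\|\Delta\|$. For $k<T$, some variables are set to zero. This only deletes monomials, so $\|\mathcal HU_k\|\le\|\Delta\|$. The terms with different $k$ have no monomial in common, and thus $\|\mathcal HU\|\le\sqrt{W+1}\,\|\Delta\|$.

Now (5), (6) and (17) give
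$$
h_\theta-h_{\theta'}=\sum_{k=0}^Wy_1(k)\,\mathcal HU_k+r,\qquad\|r\|\le L^{-13}\|\Delta\| . \tag{18}
$$
This proves the first claim.

For the second, let $D_\theta$ and $E_\theta$ be the integrals of $h_\theta$ and $y_1(W)h_\theta$ over $y(W)\sim\gamma$. Then $\bar y_\theta=E_\theta/D_\theta$, and
$$
D_\theta(\bar y_\theta-\bar y_{\theta'})=(E_\theta-E_{\theta'})-\bar y_{\theta'}(D_\theta-D_{\theta'}).
$$
By (18), $E_\theta-E_{\theta'}$ is within $L^{-13}\|\Delta\|$ of $\mathcal HU_W$, which has norm $\|\Delta\|$ since $W\ge T$. By (14) and the first claim, the last term has norm at most $cL^{-13/2}\|\Delta\|$. So the left side has norm at least $(1-o(1))\|\Delta\|$. By (15), its norm outside the ball is negligible, and $D_\theta\le2$ inside the ball. This proves the second claim. ∎

### D. Reduction to testing

Let $\theta,\theta'$ differ in one coordinate. By (15) and Lemma 10, the KL divergence between their window laws is at most
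$$
\int\frac{(h_\theta-h_{\theta'})^2}{h_{\theta'}}\,d\gamma\le cL\delta^2 .
$$
Apply the chain rule to the laws of $y(1{:}N)$. The first $W$ samples contribute at most $cL\delta^2$. For each later sample, Lemma 8 lets us condition on only the last $W$ outputs, at an expected cost of $cN^{-5}$. The resulting conditional divergence is at most the window divergence. The total is therefore at most $cNL\delta^2=c/L$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Following Assouad's method, draw $\theta$ uniformly. Any estimator $\hat\theta\in\{-\delta,\delta\}^{\mathcal A}$ based on $y(1{:}N)$ errs in each coordinate with probability at least $1/4$. Hence
$$
\mathbb E\|\hat\theta-\theta\|^2\ge\delta^2|\mathcal A| . \tag{19}
$$

Fix $W<t\le N$. Condition on the filter's randomness and on $y(1{:}t-W-1)$. Then $\check y_1(t)$ is a function $\phi$ of $y(t-W{:}t-1)$. Let $\hat\theta$ minimize $\|\phi-\bar y_{\hat\theta}\|_*$. Lemma 10 and the triangle inequality give $\|\phi-\bar y_\theta\|_*\ge\|\hat\theta-\theta\|/6$.

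For every $\theta$, the conditional density of $y(t-W{:}t-1)$ is at least $1/2$ on the ball. With (19), this yields
$$
\mathbb E\big|\check y_1(t)-\bar y_\theta(y(t-W{:}t-1))\big|^2\ge\delta^2|\mathcal A|/72 .
$$
By Lemma 8, $\bar y_\theta$ is within $N^{-5}$ of $y_1^*(t)$. Summing over $t$, we find that some $\theta$ has
$$
N\,\mathbb E_\theta\mathcal R_N\ge\frac{|\mathcal A|}{cL^2}.
$$
Use (13), and let $\eta\to0$ sufficiently slowly with $N$. ∎

## Appendix IV. Proof of Theorem 5

Choose $c_0$ so that $\rho^W\le N^{-5}$ and $c\vartheta^W\le N^{-5}$ in Lemma 8, with $a=\kappa^2b$.

Truncating the curves after lag $W$ makes the training windows and the current window independent. It changes each $s(t)$ by at most $cN^{-5}$. Since the sensor noise is Gaussian, the joint law of the windows is within total variation $cN^{-4}$ of the product of their marginals. All prediction errors are bounded by $2\bar a$. We may therefore treat the windows as i.i.d., at a cost of $cN^{-4}$ per step.

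Let $h=\mathcal HM$ be their density. By (5), $\|h\|\le e^{\bar a^2d/2}$. Choose $c_3$ so that $R\ge e^{\bar a^2d/2}+2$.

### A. The bases approximate the density

**Lemma 11.** *The constants $c_1,c_2,J$ can be chosen so that, with probability at least $1-1/N$, the distance from $h$ to $\mathcal V$ is at most $N^{-4}$. Moreover, $\check q:=\dim\mathcal V\le e^{c\sqrt L}$.*

*Proof.* The dimension bound follows from (3) and $\check q\le1+(1+\dim\mathcal E)^J$.

*Hermite truncation.* We have $|\mathcal I|\le N^{c_1}\sum_\alpha1/\alpha!=N^{c_1}e^d$. Also,
$$
\|h-\mathcal H_{\mathcal I}M\|^2\le\sum_{\alpha\notin\mathcal I}\frac{\bar a^{2|\alpha|}}{\alpha!}\le N^{-c_1/2}\Big(\sum_{k\ge0}\frac{\bar a^{2k}}{\sqrt{k!}}\Big)^d.
$$
Choose $c_1$ so that this is at most $N^{-10}$.

*Cumulants.* For $\phi_j\in\mathbb C^p$, put
$$
\psi(\phi)=\log\mathbb E\exp\sum_{j\ge1}\phi_j\cdot\xi_0(j-1).
$$
Let $r\le1/2$ be small. If the entries of $\phi_j$ are bounded by $r\rho^{-j/2}$, the exponent has modulus at most $cr\le1/2$. Then $\psi$ is analytic and $|\psi|\le cr$.

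Suppose that all entries of $\phi$ are bounded by $r$. The function $z\mapsto\psi((z^j\phi_j)_j)$ is then bounded and analytic for $|z|<\rho^{-1/2}$. Its $k$-th Taylor coefficient is a real polynomial in $\phi$ whose monomials have weight $k$. Let $\psi_\ell$ be the sum of these coefficients for $k\le\ell$. Cauchy's estimate gives $|\psi-\psi_\ell|\le c\rho^{\ell/2}$.

Let $\mathbb D_r\subset\mathbb C^d$ be the closed polydisc of radius $r$. On it, independence gives
$$
M=e^\Lambda,\qquad\Lambda(f)=\sum_{t\le W}\psi(f(t),f(t+1),\dots).
$$
A term with $t<0$ is at most $cr\rho^{|t|}$ in modulus, so $|\Lambda|\le crd$. Replace $\psi$ by $\psi_\ell$ to define $\Lambda_\ell$. The terms with $t\le-\ell$ then vanish. Thus $\Lambda_\ell$ lies in the span of the $\Psi_\alpha$, and
$$
|\Lambda-\Lambda_\ell|\le c(W+\ell)\rho^{\ell/2}\quad\text{on }\mathbb D_r. \tag{20}
$$

*The pilot estimate.* For $f\in\mathbb D_r$, each summand of $\hat M(f)$ has mean $M(f)$ and fourth absolute moment at most $e^{crd}$. Hence $\mathbb E|\hat M(f)-M(f)|^4\le cN_1^{-2}e^{crd}$.

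By Cauchy's formula, the supremum of an analytic function on $\mathbb D_{r^2}$ is at most $(1-r)^{-d}$ times its mean modulus on the torus of radius $r$. Together with $|M|\ge e^{-crd}$, this gives
$$
\mathbb E\sup_{\mathbb D_{r^2}}|\hat M/M-1|^4\le cN_1^{-2}e^{crd}.
$$
Here $c$ is independent of $r$. Fix $r$ so small that the right side is at most $N^{-3/2}$ for large $N$. By Markov's inequality, with probability at least $1-1/N$, the series $\hat\Lambda$ is analytic on $\mathbb D_{r^2}$ and
$$
|\hat\Lambda-\Lambda|\le2N^{-1/8}\quad\text{on }\mathbb D_{r^2}. \tag{21}
$$

*Return to $L^2(\gamma)$.* For $F$ analytic on $\mathbb D_{r^2}$, Cauchy's estimates give
$$
\|\mathcal H_{\mathcal I}F\|^2\le\sup|F|^2\sum_{\alpha\in\mathcal I}\alpha!\,r^{-4|\alpha|}\le N^{2c_1}e^{d/r^4}\sup|F|^2 .
$$
So there is a constant $c_4$, independent of $c_2$ and $J$, such that $\|\mathcal H_{\mathcal I}F\|\le N^{c_4}\sup|F|$. Enlarging $c_4$, we also have $\sup|\hat M|\le N^{c_4}$ on the event (21). Take
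$$
F=M-\hat M\sum_{j=0}^J\frac{(\Lambda_\ell-\hat\Lambda)^j}{j!}.
$$
Since $M=\hat Me^{\Lambda-\hat\Lambda}$, the bounds (20) and (21) give, for large $c_2$,
$$
\|\mathcal H_{\mathcal I}F\|\le cN^{2c_4}\big((W+\ell)\rho^{\ell/2}+(3N^{-1/8})^{J+1}\big).
$$
Choose $c_2$ and $J$ so that this is at most $N^{-5}$. Then $\mathcal H_{\mathcal I}(M-F)$ belongs to $\mathcal V$ and is within $2N^{-5}$ of $h$. ∎

### B. Estimation of the coefficients

Condition on the first $N_1$ windows, in the event of Lemma 11. Let $\varphi_1,\dots,\varphi_{\check q}$ be an orthonormal basis of $\mathcal V$, and put $\Gamma=(\sum_i\varphi_i^2)^{1/2}$. Then $|g|\le\|g\|\Gamma$ for $g\in\mathcal V$, and $\|\Gamma\|^2=\check q\le N$.

Symmetrization and contraction give
$$
\mathbb E\sup_{g\in\mathcal V,\ \|g\|\le R}\Big|\frac1{N_2}\sum_j|g(Z_j)|-\int|g|\,d\gamma\Big|\le4R\sqrt{\check q/N_2}\le4N^{-4}.
$$
Except with probability $4/N$, the supremum is at most $N^{-3}$. In that case the orthogonal projection $h^*$ of $h$ onto $\mathcal V$ belongs to $\mathcal C$. Also, every $g\in\mathcal C$ satisfies
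$$
\int|g|\,d\gamma\le1+2N^{-2},\qquad\int g_-\,d\gamma\le N^{-2}, \tag{22}
$$
where $g_-$ is the negative part of $g$.

Next, $\mathbb E|h^*(Y_i)/h(Y_i)-1|\le N^{-4}$ for $i>N_1$. Except with probability $1/N$, all these ratios are within $N^{-2}$ of $1$. The approximate optimality of $\hat h$ then gives
$$
\sum_{i>N_1}\log\frac{\hat h(Y_i)}{h(Y_i)}\ge-2. \tag{23}
$$

Take an $N^{-3}$-net of the ball of radius $R$ in $\mathcal V$, with at most $e^{c\check qL}$ points. For each net point $g$, put $U_g=|g|+N^{-3}\Gamma$. Apply Markov's inequality to $\prod_{i>N_1}(U_g/h)^{1/2}(Y_i)$, and take a union bound. Except with probability $1/N$, all net points satisfy
$$
\frac12\sum_{i>N_1}\log\frac{U_g(Y_i)}{h(Y_i)}\le N_1\log\int\sqrt{U_gh}\,d\gamma+c\check qL .
$$
For the net point nearest to $\hat h$, we have $|\hat h|\le U_g\le|\hat h|+2N^{-3}\Gamma$. By (23) and Cauchy–Schwarz, $\int(|\hat h|h)^{1/2}d\gamma\ge1-c\check qL/N_1$. With (22), this gives
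$$
\int\Big(\sqrt{|\hat h|}-\sqrt h\Big)^2d\gamma\le c\check qL/N_1. \tag{24}
$$

### C. Prediction error

Write a window as $(X,y)$, where $y$ is its last sample. Let $\bar y(X)$ be the true conditional mean of $y$, and let $\check y(X)$ be the prediction. With all integrals taken over $y\sim\gamma$, define
$$
D=\int h,\qquad\Delta=\frac1D\int|\hat h-h|,\qquad\Theta=\int_{\|y\|>L}(\|y\|+\bar a)|\hat h-h| .
$$
If $\Delta\le1/2$, then $\int\hat h\ge D/2$. The ratio in step 4 then differs from $\bar y$ by $\int(y-\bar y)(\hat h-h)/\int\hat h$, whose norm is at most $2(L+\bar a)\Delta+2\Theta/D$. Projection does not increase this error, and the final error never exceeds $2\bar a$. So in all cases
$$
\|\check y-\bar y\|^2\le cL^2\min(1,\Delta)^2+c\,\Theta/D .
$$

Put $e_1=D^{-1}\int(|\hat h|^{1/2}-h^{1/2})^2$ and $e_2=D^{-1}\int\hat h_-$. Cauchy–Schwarz gives $\Delta\le e_1+2\sqrt{e_1}+2e_2$. Hence $\min(1,\Delta)^2\le c(e_1+e_2)$.

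Integrate against $D\,d\gamma$, which is the law of $X$. The integral of $\Theta$ is negligible, since $\|\hat h-h\|\le2R$. Use (22), (24) and Lemma 8, and add the exceptional events, whose total probability is $O(1/N)$. We obtain
$$
\mathbb E\|\check y(t)-y^*(t)\|^2\le c\check qL^4/N,\qquad N/2<t\le N .
$$
Summing over epochs proves the bound in expectation. The almost sure bound follows as in Appendix I, after increasing $c$.

### D. Computation

The set $\mathcal I$ has polynomial size and is closed under decreasing an entry. Its elements have degree $O(L)$, because $\alpha!\ge2^{|\alpha|-d}$. Products and logarithms of power series can therefore be computed on $\mathcal I$ in polynomial time. By (5), so can an orthonormal basis of $\mathcal V$. The integrals in step 4 are read off the Hermite coefficients.

Step 3 is a convex program whose objective, constraints and subgradients take polynomial time to evaluate. Markov's inequality shows that, except with probability $1/N$, we have $\Gamma\le N^{c_5}$ at all $Z_j$ and all $Y_i$ with $i>N_1$, for a constant $c_5$. Let $g^*$ be an exact maximizer. Consider the points
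$$
\Big(1-\frac1{4N_1}\Big)g^*+\frac{g}{4N_1},\qquad g\in\mathcal V,\quad\int g\,d\gamma=1,\quad\|g-1\|\le N^{-c_5-2}.
$$
Each such $g$ lies in $\mathcal C$ and is positive at the $Y_i$ with $i>N_1$. So these points are feasible and within $1$ of optimal. They form a ball of inverse polynomial radius in the affine space $\{\int g\,d\gamma=1\}$.

The ellipsoid method [21] therefore finds a suitable $\hat h$ in $O(\check q^2L)$ iterations. We stop it after that many iterations, and predict zero if it has found no feasible point. The additional exceptional event adds $O(1/N)$ to the error per step, which leaves the bound unchanged. ∎
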